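# Master-Slave Tasking with Finitely Many Tasks: A Logarithmic Approximation and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we study how fast $N$ identical atomic tasks, held by one master, can be processed on an arbitrary heterogeneous platform with $p$ nodes under the one-port model. The optimal steady state is known to be given by a linear program, but it describes the makespan only for very large $N$. We add one inequality to that program and derive a deterministic polynomial-time $O(\log p)$-approximation of the makespan, for every $N$ and all speeds. We then show that no constant ratio is achievable unless P = NP, even with symmetric links. Unless NP has quasi-polynomial algorithms, no ratio $(\log p)^{1-\varepsilon}$ is achievable when unidirectional links are allowed, and no ratio $(\log p)^{2/3-\varepsilon}$ when all links are symmetric. The same bounds hold for the long-run throughput when at most $N$ tasks may be in circulation.

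**Index Terms**—Scheduling, heterogeneous platforms, one-port model, steady state, hardness of approximation.

## 1 INTRODUCTION

In this paper, we consider a master that must have $N$ independent, equal-sized tasks processed by a network of $p$ nodes. Processors and links have arbitrary speeds, transfers cannot be interrupted, and a node can send only one task and receive only one task at a time. The goal is to minimize the makespan.

Banino, Beaumont, Carter, Ferrante, Legrand, and Robert [1] replaced this objective by the steady state throughput, which they compute by linear programming. Their schedule is asymptotically optimal on each fixed platform. However, its overhead depends on a period that may be exponentially long, and they left the finite-horizon problem open. That problem is polynomial on stars, chains, and spiders [3], [5], and NP-hard on trees [6]. To our knowledge, the published guarantees for arbitrary graphs are only asymptotic, and no superconstant hardness of approximation was known.

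There is good reason to hope for a constant ratio. The tasks are interchangeable, they have a common origin, and no route is prescribed, so the problem resembles a single-commodity flow. We show that its approximability is nevertheless essentially logarithmic once unidirectional links are allowed. We have three main results:

- The first is an algorithm for arbitrary platforms. With one additional inequality, the steady state linear program determines the optimal makespan within a factor $O(\log p)$, for every $N$. A schedule meeting this bound is computed in time polynomial in the size of the platform and in $\log N$ (Theorem 1).

- The second, which is the main contribution, is a nearly matching lower bound. Unless NP has quasi-polynomial algorithms, the makespan cannot be approximated within $(\log p)^{1-\varepsilon}$ if unidirectional links are allowed, nor within $(\log p)^{2/3-\varepsilon}$ on symmetric platforms. In both cases, every constant ratio is NP-hard. These lower bounds also apply to the number of tasks processed within a given time, which is the question raised in [1], and to the throughput with at most $N$ tasks in circulation (Theorem 2).

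- The third is unconditional. On some symmetric platforms, the strengthened linear program underestimates the makespan by a factor $\Omega(\log p/\log\log p)$ (Theorem 3).

Thus the tractability of steady state scheduling depends on the freedom to keep arbitrarily many tasks inside the platform.

Section 2 gives the model and the algorithm. In Section 3, we build and analyze a family of recursive platforms. Section 4 covers other operating models. We derive the negative results in Section 5, discuss earlier work in Section 6, and conclude in Section 7. Logarithms are in base 2.

## 2 APPROXIMATION FOR GENERAL PLATFORM GRAPHS

### 2.1 Architectural Model

We use the base model of [1]. A platform $G$ has $p\ge2$ nodes, one of which is the master and initially holds all the tasks. Node $P_i$ processes a task in time $w_i$, and sends a task to $P_j$ in time $c_{ij}$. These values are positive rationals or $+\infty$. The platform is *symmetric* if $c_{ij}=c_{ji}$ for all $i,j$. An *oriented* platform has no such restriction; this variant is described in [1, Section 2.2]. We assume that some node with finite $w_i$ is reachable from the master.

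An *operation* $e$ is a transfer over a given link in a given direction, or a computation on a given node. We write $c_e$ for its duration and ignore infinite operations. Each node has three *resources*: a send port, a receive port, and a processor. A transfer occupies the send port of its origin and the receive port of its destination. A resource serves one operation at a time, without preemption. A task must be fully received before it is forwarded or processed, and it may wait at any node.

A task is *in circulation* from the start of its first operation to the end of its computation. We study three quantities:

- $\mathrm{ms}(G,N)$ is the minimum time needed to process $N$ tasks.
- $\mathrm{opt}(G,T)$ is the maximum number of tasks that can be processed within time $T$.
- $\mathrm{thr}(G,N)$ is the supremum of the long-run throughput (as a limit superior) over the infinite schedules that never have more than $N$ tasks in circulation.

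### 2.2 Steady State with N Tasks in Circulation

Regard each computation as an arc to a common sink, so that the operations form a directed graph. Let $\mathrm{lp}(G,N)$ be the maximum value of a nonnegative flow $(\lambda_e)$ from the master to the sink such that

$$\sum_{e\text{ using the resource}} c_e\lambda_e\le 1\quad\text{for every resource},\tag{1}$$

$$\sum_e c_e\lambda_e\le N.\tag{2}$$

Without (2), this is equivalent to the program of [1]. Inequality (2) says that at most $N$ operations are in progress on average.

**Lemma 1.** $N/\mathrm{ms}(G,N)\le \mathrm{thr}(G,N)\le \mathrm{lp}(G,N)$.

**Proof.** Repeating a schedule for $N$ tasks gives the first inequality. For the second, take a schedule with at most $N$ tasks in circulation and a time $T$. Discard the tasks that are not completed by time $T$, and let $\lambda_e$ be the number of remaining executions of $e$, divided by $T$. This is a flow satisfying (1) and (2). Its value is the number of completed tasks divided by $T$. □

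### 2.3 Solution

#### 2.3.1 Slotted Networks

A *slotted network* is a directed graph with a source, a sink, and an integer length $\ell_e\ge0$ on each arc. Tasks may wait at vertices.

- If $\ell_e=0$, any number of tasks may cross $e$ instantly at any integer time.
- If $\ell_e>0$, tasks cross $e$ during the *slots* $[i\ell_e,(i+1)\ell_e]$. At most $b_e$ tasks may use one slot, where $b_e$ is an integer.

The network may also have *groups*. A group is a set of arcs of the same positive length that share their tail (an out-group) or their head (an in-group). It carries at most one task per slot. Each arc lies in at most one group of each kind.

**Lemma 2.** *Consider a flow $(\lambda_e)$ of value $\lambda$ that is a sum of flows on simple source-sink paths of length at most $\Lambda$. Assume that $\ell_e\lambda_e\le b_e$ on each arc of positive length, and that $\sum\ell_e\lambda_e\le1$ on each group. If $N,D,\Lambda$ are integers with $N\le\lambda D$, then $N$ tasks can reach the sink by time $D+2\Lambda$. The number of tasks in each slot is obtained from one maximum flow computation in a network with $D+2\Lambda+1$ time layers.*

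**Proof.** Form the time-expanded network [9]. It has a copy of each vertex at each integer time, uncapacitated waiting arcs, and a copy of each arc for each slot or instant. For each out-group and slot, let the arcs of the group leave their common tail through one extra arc of capacity 1. Treat in-groups in the same way at their head. Integral flows in this network describe valid movements of tasks. Since the capacities are integers, it suffices to exhibit a fractional flow of value $\lambda D$.

Inject fluid into each path, at the rate of that path, during $[0,D)$. A particle that reaches an arc $e$ of positive length at time $t\in[(i-1)\ell_e,i\ell_e)$ crosses it in the slot starting at $i\ell_e$. It then waits until time $t+2\ell_e$. A crossing of a zero-length arc at time $t$ is recorded at time $\lfloor t\rfloor$, by which the particle is already present.

All particles arrive by time $D+2\Lambda$. The fluid of one path that uses a given slot of $e$ was injected during an interval of length at most $\ell_e$. Hence that slot carries at most $\ell_e\lambda_e$, and all capacities are respected. □

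#### 2.3.2 Reconstructing the Schedule

**Theorem 1.** *For every oriented or symmetric platform and every $N\ge1$, one can compute a schedule for $N$ tasks of makespan at most*
$$252\,(\log p+2)\,\frac{N}{\mathrm{lp}(G,N)}.$$
*The algorithm is deterministic and polynomial in the size of $G$ and in $\log N$. It approximates both $\mathrm{ms}(G,N)$ and $\mathrm{thr}(G,N)$ within a factor $O(\log p)$.*

**Proof.** Let $T=N/\mathrm{lp}(G,N)$. Decompose an optimal flow into simple paths, discarding cycles. By (2), the average duration of a path, weighted by its rate, is at most $T$. So the paths of duration at most $2T$ carry at least half of the flow. Keep these paths and halve their rates. The resulting flow $(\lambda_e)$ has value at least $N/(4T)$ and loads each resource by at most $1/2$. Delete the operations that it does not use.

Let $P$ be the least power of two with $P\ge p$, and choose the time unit so that $T=P^2$. We divide the operations into classes and define a slotted network.

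- The operations with $c_e\le1$ form one class. They get $\ell_e=P$ and $b_e=\lceil P\lambda_e\rceil$.
- For any other operation, $\ell_e$ is $c_e$ rounded up to a power of two, and $b_e=1$. There is one class for each such length. Within each of these classes, the transfers that use a given port form a group.

There are at most $2\log P+2\le2\log p+4$ classes. In the second case $\ell_e\le2c_e$, so the capacity hypotheses of Lemma 2 hold. A path has at most $p$ operations, hence length at most $4T+pP\le5T$. With $D=4T$, Lemma 2 delivers $N$ tasks by time $14T$, using $O(p^2)$ time layers.

Different classes may still compete for a port. Call the operations of one class in one slot a *round*. We execute the rounds one after another, in the order of the starting times of their slots. This preserves the order of the operations of every task.

Consider a round with slot length $\ell$. The load of a resource is at most $P/2+p\le3\ell/2$ in the first class, and at most $\ell$ in the others. Each node is therefore involved for a time at most $9\ell/2$. Merge all executions of the same operation into a block, and greedily start any block whose nodes are idle. Until a block is finished, one of its (at most two) nodes is busy. So the round takes time at most $9\ell$.

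The slots of each class have total length at most $14T$, which gives the stated makespan. The schedule is a list of polynomially many blocks. The approximation ratios follow from Lemma 1, by repeating the schedule in the case of $\mathrm{thr}$. □

**Corollary 1.** *Given $T$, one can compute in polynomial time a schedule that processes at least $\mathrm{opt}(G,T)$ tasks within time $O(T\log p)$.*

**Proof.** Scaling a feasible flow shows that $\mathrm{lp}(G,N)/N$ is nonincreasing in $N$. Binary search up to $T\sum_i1/w_i$ thus finds the largest integer $N$ with $N\le T\,\mathrm{lp}(G,N)$. By Lemma 1, this integer is at least $\mathrm{opt}(G,T)$. If it is positive, apply Theorem 1. □

## 3 A FAMILY OF RECURSIVE PLATFORMS

The algorithm loses a factor $\log p$ because it never runs two time scales together. We now build platforms with $d$ time scales whose compatibility depends on whether a given graph has a large independent set.

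### 3.1 Construction

Let $F$ be a multigraph with vertex set $U$, where $|U|=n$, and with $m\ge1$ edges. For $S\subseteq U$:

- $\mu(S)=|S|/n$;
- $\nu(S)$ is the fraction of the edges with both ends in $S$;
- $\beta(S)$ is the fraction of the edges with exactly one end in $S$.

Fix integers $d\ge4$ and $r\ge2$, and set

$$M=dr,\qquad R=dM,\qquad \Lambda=3d^2R^{d-1},$$

$$L_h=dR^{h-1},\qquad k_h=(mR)^{h-1},\qquad Q_h=\frac{rn^2k_h}{L_h}.$$

Note that $Q_h=mQ_{h-1}$ and that $Q_d\Lambda$ is an integer. Links are either *long* or *short*. All short links have the same very small duration $\tau$, fixed below. Links are symmetric unless stated otherwise.

A *module* has an entry node and an exit node, and is attached to the rest of the platform only at these two nodes. A module of level 0 consists of these two nodes, with no link between them. A module of level $h\ge1$ has four kinds of parts.

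**Hubs.** There are nodes $H_0,\dots,H_M$. The entry is $H_0$ and the exit is $H_M$. We write $H_j=H_0$ for $j<0$, and $H_j=H_M$ for $j>M$.

**Rails.** For $-r<j<M+r$ and $u\in U$, the rail $(j,u)$ is a path of $2nk_h+2$ nodes joined by short links. Its first node is joined to $H_j$ by a short link. Its last node is its *tip*. We call $j$ its position.

**Bundles.** For $-r<j<M$, bundle $j$ contains $k_h$ long links for each pair $(u,v)\in U^2$. Each of them has duration $L_h$ and joins an interior node of rail $(j,u)$ to an interior node of rail $(j+r,v)$. No node is incident to two long links.

**Tests.** For $0\le j<M$ and each edge $e=uv$ of $F$, there is a test at position $j$. It contains a *chain* of $d$ modules of level $h-1$. A short link joins the exit of each of them to the entry of the next, and the last exit to $H_{j+1}$. The tips of the rails $(j,u)$ and $(j,v)$ are each connected to the first entry of the chain by a *valve*. There are two versions of the construction:

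- In the *oriented version*, a valve is a unidirectional short link from the tip to the chain.
- In the *symmetric version*, a valve is one more module of level $h-1$. Short links join its entry to the tip and its exit to the chain.

The platform $G$ consists of one module of level $d$, a master joined to its entry by a short link, and a worker joined to its exit by a short link. Only the worker can compute, and it needs time $\tau$ per task. If $G$ has $s$ short links, we take
$$\tau=\frac1{(2s+1)\,dQ_d\Lambda}.$$
A module of level $h$ contains at most $(d+2)mM$ modules of level $h-1$, and $O(Mn^2k_h)$ other nodes. Hence

$$\log p=O\big(d\log(nmR)\big).\tag{3}$$

The idea is as follows. A long transfer occupies a port at both of its ends, and so it cuts two rails. Suppose that the rails indexed by $S$ are given over to long transfers. The long links then run at a fraction $\mu(S)^2$ of their capacity, while the lower levels lose a fraction $\nu(S)$ of their traffic. If $S$ is independent, the gains of the $d$ levels add up. If every large set spans many edges, a level can gain only at the expense of the levels below it.

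### 3.2 Platforms Built from a Graph with a Large Independent Set

**Proposition 1.** *Let $S$ be an independent set of $F$. In both versions, $\mathrm{ms}(G,N)\le4\Lambda$ for every $N\le d\,\mu(S)^2Q_d\Lambda$.*

**Proof.** Write $\mu=\mu(S)$, and call rail $(j,u)$ *reserved* if $u\in S$. We derive an acyclic slotted network from $G$. Delete the reserved rails and all long links. Orient the remaining short links in the direction of the construction, from entries to exits, and give them length 0. For bundle $j$ of each module of level $h$, add an arc from $H_j$ to $H_{j+r}$ with length $L_h$ and capacity $k_h|S|^2$.

We claim that a module of level $h$ carries a flow of value $h\mu^2Q_h$ that satisfies the capacity hypothesis of Lemma 2, on paths of length at most
$$\Lambda_h=d^2(1+1/d)^hR^{h-1}.$$
This is trivial for $h=0$. For $h\ge1$, we add two flows.

1. The bundles whose indices lie in one residue class modulo $r$ form a path from $H_0$ to $H_M$. Its length is at most $(d+1)L_h\le\Lambda_h$. We give each of these $r$ paths the rate $k_h|S|^2/L_h=\mu^2Q_h/r$.
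2. Each edge $e$ of $F$ has an end $u\notin S$. We route a flow of value $(h-1)\mu^2Q_{h-1}$ through rail $(j,u)$ and the test of $e$, for $j=0,\dots,M-1$. It crosses at most $(d+1)M$ modules of level $h-1$, so its paths have length at most $(d+1)M\Lambda_{h-1}=\Lambda_h$.

The total is $\mu^2Q_h+m(h-1)\mu^2Q_{h-1}=h\mu^2Q_h$, as claimed. Since $\Lambda_d\le\Lambda$, Lemma 2 with $D=\Lambda$ delivers $N$ tasks to the worker by time $3\Lambda$.

We now turn this into a schedule of $G$. The tasks that use the arc of bundle $j$ in one slot are assigned to distinct long links between reserved rails. Each goes from $H_j$ along a rail to its link at the start of the slot, and along a rail to $H_{j+r}$ at the end of the slot.

At every integer time, insert a pause during which the short transfers and computations of that instant are executed one by one. A long transfer starts after the pause that opens its slot, and ends by the start of the pause that closes it. The reserved rails of a module of level $h$ carry short transfers only at multiples of $L_h$, when none of their nodes is engaged in a long transfer. Nodes outside the reserved rails never take part in long transfers. The schedule is therefore valid.

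Each task crosses each short link at most twice, so the pauses last at most $N(2s+1)\tau\le1$ in total. The makespan is at most $3\Lambda+1\le4\Lambda$. □

### 3.3 Bounding the Traffic of an Arbitrary Schedule

A schedule can work around a cut rail by storing tasks until the rail is free again. Our bound must therefore involve the number of stored tasks.

Fix any schedule. For accounting purposes, a transfer of duration $c$ moves its task continuously, at rate $1/c$. Let $N_Z(t)\ge0$ be the amount of tasks located in a set of nodes $Z$ at time $t$. We repeatedly use the following *conservation law*. If $Z$ contains neither the master nor the worker, the net flow into $Z$ during $[t_0,t_1]$ equals $N_Z(t_1)-N_Z(t_0)$, and hence is at most $N_Z(t_1)$.

For a module $X$ and an interval $I$, let $f_X(I)$ be the net flow into the entry of $X$ through the links outside $X$. If $X$ has level $h\ge1$ and $0\le j<M$, we also use the following notation.

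- $A_j$ consists of $H_0,\dots,H_j$ and of the rails and tests at positions smaller than $j$.
- $B_j$ consists of the rails and tests at position $j$.
- $y_j(I)$ is the net flow from $H_j$ into the rails at position $j$.
- $z_i(I)$ is the total traffic on bundle $i$, counting both directions, with $z_{-r}=0$.

As in [1], a link carries one transfer at a time, so

$$z_i(I)\le n^2k_h|I|/L_h=Q_h|I|/r.\tag{4}$$

A rail is *blocked during $I$* if one of its nodes takes part in a single long transfer throughout $I$.

**Lemma 3.** *For every interval $I=[t_0,t_1]$ and every $0\le j<M$,*

$$f_X(I)\le y_j(I)+\sum_{i=j-r}^{j-1}z_i(I)+N_{A_j}(t_1).\tag{5}$$

*Moreover, if all the rails $(j,u)$ with $u\in S$ are blocked during $I$, then*

$$y_j(I)\le z_{j-r}(I)+z_j(I)+N_Z(t_1)+\sum_{e\not\subseteq S}f_{Y_e}(I).\tag{6}$$

*Here $Y_e$ is the first module in the chain of $e$ at position $j$, with one exception: in the symmetric version, if $e$ has exactly one end $u\notin S$, then $Y_e$ is its valve at $u$. The set $Z\subseteq B_j$ is disjoint from the chains and from the modules $Y_e$.*

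**Proof.** Inequality (5) is the conservation law for $A_j$.

For (6), put in $Z$ every rail $(j,u)$ with $u\notin S$. For $u\in S$, choose a node $x$ that blocks rail $(j,u)$. If $x$ is sending, put in $Z$ the part of the rail up to and including $x$. If $x$ is receiving, put in $Z$ the part strictly before $x$. In both cases, the one-port rule prevents any flow from leaving $Z$ along this rail during $I$. In the symmetric version, also put in $Z$ both valves of each edge that has no end in $S$.

The net flow from $H_j$ into $Z$ is $y_j(I)$. At most $z_{j-r}(I)+z_j(I)$ leaves $Z$ through long links. Any other flow out of $Z$ enters the test of an edge $e\not\subseteq S$. In the symmetric version, the net flow that does so is exactly $f_{Y_e}(I)$. In the oriented version, it is at most $f_{Y_e}(I)$, because both valves carry nonnegative flow. The conservation law for $Z$ gives (6). □

A first consequence is that, for every module $X$ of level $h$,

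$$f_X(I)\le2hQ_h|I|+N_X(t_1).\tag{7}$$

For $h=0$, this is the conservation law at the entry. For $h\ge1$, combine (5) and (6) with $j=0$ and $S=\emptyset$. By (4), the bundle terms sum to at most $(r+2)Q_h|I|/r\le2Q_h|I|$. Then apply induction to the $m$ modules $Y_e$, which are disjoint from each other, from $A_0$, and from $Z$.

To improve on (7), we sample the stored tasks at every time scale. A *window of level $h$* is an interval $W=[iR^{h-1},(i+1)R^{h-1}]$ with $i\ge 0$ an integer. We write $t_W$ for its right endpoint. An *$h$-interval* is a union of at least $d$ consecutive windows of level $h$. Thus an $h$-interval has length at least $L_h$, and a window of level $h$ is an $(h-1)$-interval.

For a function $\varphi$ of time and an $h$-interval $I$, define

$$\langle\varphi\rangle_{0,I}=0,\qquad 
\langle\varphi\rangle_{h,I}=\frac1R\sum_{W\subseteq I}\Big(d\,\varphi(t_W)+\langle\varphi\rangle_{h-1,W}\Big),$$

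where $W$ ranges over the windows of level $h$. This functional is linear and monotone in $\varphi$. By induction,

$$\langle1\rangle_{h,I}=hd\,|I|/R^h.\tag{8}$$

**Definition 1.** *Level $h$ is $(\rho,a)$-limited if, for every schedule, every module $X$ of level $h$, and every $h$-interval $I=[t_0,t_1]$,*
$$f_X(I)\le\rho\,Q_h|I|+N_X(t_1)+a\langle N_X\rangle_{h,I}.$$

The property is preserved when $\rho$ or $a$ increases. By (7), level $h$ is $(2h,0)$-limited.

**Lemma 4.** *Let $a\ge1$, and assume that level $h-1$ is $(\rho,a)$-limited. In the symmetric version, assume that it is also $(\rho',a/d)$-limited. In the oriented version, let $\rho'=\rho$. Then level $h$ is $(\rho^+,a)$-limited, where*
$$\rho^+=\frac{16}d+\max_{S\subseteq U}\Big[2\mu(S)^2+(1-\nu(S))\rho+\beta(S)(\rho'-\rho)\Big].$$

**Proof.** Fix $X$ and $I$. For each window $W\subseteq I$ of level $h$, let $S_{j,W}$ be the set of $u$ such that rail $(j,u)$ is blocked during $W$. A bar denotes the average of a function of $S_{j,W}$ over all $0\le j<M$ and all $W\subseteq I$.

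*Lower levels.* Consider a chain $Y^1,\dots,Y^d$, with union $Y$. For each $i$, the conservation law gives
$$f_{Y^1}(W)\le f_{Y^i}(W)+N_{Y^1\cup\dots\cup Y^{i-1}}(t_W).$$
We apply the hypothesis to $Y^i$ and average over $i$:
$$f_{Y^1}(W)\le\rho\,Q_{h-1}|W|+N_Y(t_W)+\frac ad\langle N_Y\rangle_{h-1,W}.$$
In the symmetric version, a valve satisfies the same bound with $\rho'$ in place of $\rho$, where $Y$ is now the valve itself.

Insert these bounds into (6), for the interval $W$ and the set $S=S_{j,W}$. The node sets involved are disjoint subsets of $B_j$, and $mQ_{h-1}=Q_h$. Hence
$$\begin{aligned}y_j(W)\le{}&\big[(1-\nu(S))\rho+\beta(S)(\rho'-\rho)\big]Q_h|W|+z_{j-r}(W)+z_j(W)\\&+N_{B_j}(t_W)+\frac ad\langle N_{B_j}\rangle_{h-1,W}.\end{aligned}$$
Sum over $W$, substitute into (5), and average over $j$. Each bundle appears at most $r+2\le2r$ times. Since the sets $B_j$ are disjoint, the terms in $N_{B_j}$ contribute at most
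$$\frac1M\sum_W\Big(N_X(t_W)+\frac ad\langle N_X\rangle_{h-1,W}\Big)\le a\langle N_X\rangle_{h,I},$$
where we used $R=dM$ and $a\ge1$. We obtain

$$f_X(I)\le\big[(1-\bar\nu)\rho+\bar\beta(\rho'-\rho)\big]Q_h|I|+\frac{2r}M\sum_iz_i(I)+N_X(t_1)+a\langle N_X\rangle_{h,I}.\tag{9}$$

*Long links.* On one long link, at most $|I|/L_h+2\le3|I|/L_h$ transfers overlap $I$. A window has length $L_h/d$. So the windows that contain the start or the end of such a transfer in their interior have total length at most $6|I|/d$.

In any other window, the link is either idle or occupied by a single transfer, and in the latter case both of its rails are blocked. For $0\le i<M-r$, this gives
$$z_i(I)\le\frac{Q_h}r\Big(\sum_W\mu(S_{i,W})\,\mu(S_{i+r,W})\,|W|+\frac{6|I|}d\Big).$$
There are fewer than $2r=2M/d$ other bundles, and we bound them by (4). Using $xy\le(x^2+y^2)/2$, we get
$$\sum_iz_i(I)\le\frac{M}{r}\,Q_h|I|\Big(\overline{\mu^2}+\frac8d\Big).$$
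Substitute this into (9), and bound the average over the sets $S_{j,W}$ by the maximum over all sets. □

### 3.4 Platforms Built from a Dense Graph

**Definition 2.** *Let $C\ge1$. The graph $F$ is $C$-dense (for the parameter $d$) if every $S\subseteq U$ satisfies*
$$\mu(S)^2\le C\nu(S)+2/d\qquad\text{and}\qquad\beta(S)\le C\mu(S).$$

Given $C$ and $d$, we now fix the remaining parameter $r$. Let $J=\lceil\sqrt{C^3d}\,\rceil\lceil\log d\rceil$, and set

$$r=6ad^3,\quad\text{where } a=1 \text{ in the oriented version and } a=d^J \text{ in the symmetric version.}\tag{10}$$

**Proposition 2.** *Let $F$ be $C$-dense, let $r$ be given by (10), and let $\rho^*=4400\,C$. Then:*

1. $\mathrm{opt}(G,K\Lambda)\le2\rho^*KQ_d\Lambda$ *for every integer* $1\le K\le d$;
2. $\mathrm{thr}(G,N)\le2\rho^*Q_d$ *for every* $N\le dQ_d\Lambda$.

**Proof.** We first show that level $d$ is $(\rho^*,a)$-limited.

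*Oriented version.* If $\rho\ge2C$, Lemma 4 and density give
$$\rho^+\le\frac{20}d+\max_S\big[\rho-(\rho-2C)\nu(S)\big]\le\rho+\frac{20}d.$$
Hence level $h$ is $(2C+20h/d,\,1)$-limited, and $2C+20\le\rho^*$.

*Symmetric version.* Let $\theta=(C^3d)^{-1/2}$. Since $(1+\theta)^{1/\theta}\ge2$, we have $(1+\theta)^J\ge d$. We show by induction on $h\le d$ that level $h$ is $(\rho_{h,i},d^i)$-limited for all $0\le i\le J$, where
$$\rho_{h,i}=4C(1+7/d)^h(1+\theta)^{J-i}.$$
If $h=0$ or $i=0$, this follows from (7). Otherwise, apply Lemma 4 with coefficient $d^i$, with $\rho=\rho_{h-1,i}\ge4C$, and with $\rho'=\rho_{h-1,i-1}=(1+\theta)\rho$. For every $S$,
$$2\mu^2\le\rho\,\frac{\mu^2}{2C},\qquad \nu\ge\frac{\mu^2}C-\frac2d,\qquad\beta\le C\mu .$$
Also $16/d\le4\rho/d$. Therefore
$$\frac{\rho^+}\rho\le1+\frac6d+\max_{\mu\ge0}\Big(C\theta\mu-\frac{\mu^2}{2C}\Big)=1+\frac6d+\frac{C^3\theta^2}2\le1+\frac7d.$$
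This completes the induction, and $\rho_{d,J}\le4C\exp(7)\le\rho^*$.

*Conclusion.* Let $X$ be the module of level $d$. Since $R=6ad^5$, we have $ad^3\Lambda/R^d=1/2$. By (8), every $d$-interval $I$ therefore satisfies

$$a\langle1\rangle_{d,I}=\frac{|I|}{2d\Lambda}.\tag{11}$$

For the first statement, take a schedule that completes $N'$ tasks during the $d$-interval $I=[0,K\Lambda]$, and discard all other tasks. Then $f_X(I)=N'$, $N_X(K\Lambda)=0$, and $N_X\le N'$ at all times. By (11), $N'\le\rho^*Q_dK\Lambda+N'/2$, as required.

For the second statement, we have $N_X\le N$ at all times. The number of tasks completed during a $d$-interval $I=[0,t]$ is at most
$$f_X(I)\le\rho^*Q_dt+N+\frac{Nt}{2d\Lambda}\le\Big(\rho^*+\frac12\Big)Q_dt+N.$$
Divide by $t$ and let $t$ tend to infinity. □

## 4 OTHER OPERATING MODELS

Section 4 of [1] lists four further single-port models, which restrict the overlap between sending, receiving, and computing. In the weakest of them, a node does only one thing at a time.

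The schedules built in Theorem 1 and Proposition 1 already obey this weakest model. Conversely, Lemma 1 and Proposition 2 bound all schedules of the base model, which is the most permissive of the five. Hence all our theorems hold in each single-port model, and also when different nodes follow different single-port models. The lower bounds do not apply to the multiple-port model.

## 5 COMPLEXITY RESULTS

### 5.1 From Independent Sets to Dense Graphs

Khot [10] proved the following, in the form stated by Mastrolilli and Svensson [13]. For every sufficiently large integer $\chi$, there is a constant $\Delta$ such that it is NP-hard to decide whether a graph of maximum degree at most $\Delta$ is $\chi$-colorable, or has no independent set containing a fraction $\chi^{-(\log\chi)/25}$ of its vertices. We need only the following consequence.

**Fact.** *For every integer $q\ge2$, there are integers $\chi,\Delta\ge2$ such that it is NP-hard to distinguish the following two cases, for a graph $\Gamma$ with $n_0$ vertices, at least one edge, and maximum degree at most $\Delta$.*

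- *Yes: some independent set has at least $n_0/\chi$ vertices.*
- *No: every independent set has at most $n_0/\chi^q$ vertices.*

For an integer $\kappa\ge1$, let $F$ have vertex set $U=V(\Gamma)^\kappa$. Two tuples $u,v$ are joined by one edge for each coordinate $i$ such that $u_iv_i$ is an edge of $\Gamma$. Set
$$d=\chi^{2q\kappa},\qquad g=\chi^{2(q-1)\kappa}=d^{1-1/q},\qquad C=2\Delta\kappa^2.$$

**Lemma 5.** *In the Yes case, $F$ has an independent set $S$ with $d\,\mu(S)^2\ge g$. In the No case, $F$ is $C$-dense.*

**Proof.** In the Yes case, take the $\kappa$th Cartesian power of the independent set. It is independent in $F$ and has $\mu\ge\chi^{-\kappa}$.

Consider the No case, and let $m_0$ be the number of edges of $\Gamma$. Deleting one end of each edge leaves an independent set, so $n_0/2\le m_0\le\Delta n_0$. Fix $S\subseteq U$. Let $\sigma_i(x)$ be the probability that a uniform tuple $u$ lies in $S$, given that $u_i=x$. Then
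$$\nu(S)=\frac1{\kappa m_0}\sum_i\sum_{xy\in E(\Gamma)}\sigma_i(x)\sigma_i(y).$$
Since $\sum_x\sigma_i(x)=n_0\mu(S)$, we also have
$$\beta(S)\le\frac1{\kappa m_0}\sum_i\sum_{xy\in E(\Gamma)}\big(\sigma_i(x)+\sigma_i(y)\big)\le\frac{\Delta n_0}{m_0}\mu(S)\le C\mu(S).$$

For each $i$, order the vertices of $\Gamma$ by increasing $\sigma_i$, breaking ties arbitrarily. Let $V_i$ be the set of vertices that come after all their neighbors. This set is independent. Each $x\notin V_i$ has an edge to a later vertex, and distinct vertices $x$ give distinct edges. Hence
$$\sum_i\sum_{x\notin V_i}\sigma_i(x)^2\le\kappa m_0\,\nu(S)\le\kappa\Delta n_0\,\nu(S).$$
A tuple of $S$ either lies in $V_1\times\dots\times V_\kappa$ or has a coordinate $u_i\notin V_i$. By the Cauchy-Schwarz inequality,
$$\mu(S)\le\chi^{-q\kappa}+\frac1{n_0}\sum_i\sum_{x\notin V_i}\sigma_i(x)\le d^{-1/2}+\kappa\sqrt{\Delta\,\nu(S)}.$$
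Squaring gives $\mu(S)^2\le2/d+C\nu(S)$. □

### 5.2 Inapproximability

Let QP denote the class of problems solvable in deterministic time $2^{(\log n)^{O(1)}}$ on inputs of length $n$.

**Theorem 2.** *The following statements hold for each of $\mathrm{ms}(G,N)$, $\mathrm{opt}(G,T)$, and $\mathrm{thr}(G,N)$, and for every $\varepsilon>0$.*

1. *Unless $\mathrm P=\mathrm{NP}$, no polynomial algorithm achieves a constant ratio, even on symmetric platforms.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no polynomial algorithm achieves the ratio $(\log p)^{1-\varepsilon}$ on oriented platforms.*
3. *Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no polynomial algorithm achieves the ratio $(\log p)^{2/3-\varepsilon}$ on symmetric platforms.*

*These statements remain true if only one node can compute and all numbers are written in unary.*

**Proof.** From $\Gamma$, build $F$ as in Section 5.1. Then build $G$ as in Section 3.1, with $r$ given by (10). Let $N=gQ_d\Lambda$ and $T=4\Lambda$. The construction takes time polynomial in $p$. Since $p\ge Mn^2k_d$, multiplying all times by $1/\tau$ makes every finite number in the instance an integer bounded by a polynomial in $p$.

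In the Yes case, Lemma 5, Proposition 1, and Lemma 1 give
$$\mathrm{ms}(G,N)\le4\Lambda,\qquad\mathrm{opt}(G,T)\ge gQ_d\Lambda,\qquad\mathrm{thr}(G,N)\ge gQ_d/4.$$
In the No case, Lemma 5 and Proposition 2 give
$$\mathrm{ms}(G,N)>K\Lambda,\qquad\mathrm{opt}(G,T)\le8\rho^*Q_d\Lambda,\qquad\mathrm{thr}(G,N)\le2\rho^*Q_d,$$
where $K$ is any positive integer smaller than $g/(2\rho^*)$. For fixed $q$ and large $\kappa$, each of the three quantities thus differs between the two cases by a factor

$$\Omega(g/C)=\Omega\big(d^{1-1/q}/\log^2d\big).\tag{12}$$

For the first statement, take $q=2$ and a sufficiently large constant $\kappa$. Then (12) exceeds any prescribed constant. By (3), the symmetric version has size polynomial in $n_0$.

For the other statements, let $\kappa$ be the least positive integer such that $d\ge(\log n_0)^q$. Then $d=O((\log n_0)^q)$ and
$$\log(nm)=O(\kappa\log n_0)=O(d^{1/q}\log d).$$
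In the oriented version, $\log R=O(\log d)$, and (3) gives
$$\log p=O(d^{1+1/q}\log d).$$
In the symmetric version, $\log R=O(J\log d)=O(\sqrt d\,\log^5d)$, and (3) gives
$$\log p=O(d^{3/2}\log^5d).$$
Both reductions therefore run in quasi-polynomial time. Choose $q$ large enough in terms of $\varepsilon$. For all large $n_0$, the factor (12) then exceeds $(\log p)^{1-\varepsilon}$ in the oriented version, and $(\log p)^{2/3-\varepsilon}$ in the symmetric version. □

The same instances show that the factor $O(\log p)$ in Corollary 1 cannot be replaced by any of these ratios, under the same assumptions. Indeed, an algorithm that processed $\mathrm{opt}(G,T)$ tasks so quickly would complete $N$ tasks, in the Yes case, sooner than is possible in the No case.

### 5.3 Accuracy of the Linear Program

**Theorem 3.** *There are symmetric platforms $G$ with arbitrarily large $p$, and integers $N$, such that*
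$$\mathrm{ms}(G,N)=\Omega\Big(\frac{\log p}{\log\log p}\Big)\cdot\frac N{\mathrm{lp}(G,N)}.$$

**Proof.** Let $F$ be one vertex with a loop. This graph is $1$-dense. Use the parameters of the oriented version, but give each test a single valve, which is an ordinary symmetric short link. The platform is then symmetric.

We used the direction of the valves only in Lemma 3, to bound the flow from $Z$ into a test by $f_{Y_e}(I)$. With a single valve, these two quantities are equal, so Proposition 2 still applies. For $N=dQ_d\Lambda$ and large $d$, it gives $\mathrm{ms}(G,N)=\Omega(d\Lambda)$.

Now take the flows from the proof of Proposition 1 with $\mu=1$, letting the same rails serve both the bundles and the tests. The total value is $dQ_d$. Each long link has load 1, and no node has two long links. The short transfers and computations have total load at most $dQ_d(2s+1)\tau\le1$. Every path has duration at most $\Lambda+1\le2\Lambda$.

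Halving the rates thus satisfies (1) and (2), so $N/\mathrm{lp}(G,N)\le2\Lambda$. Finally, (3) gives $\log p=O(d\log d)$, whence $d=\Omega(\log p/\log\log p)$. □

## 6 RELATED PROBLEMS

We group the closest earlier work under four headings.

**Master-slave tasking.** The model and the steady state program are from [1]. Exact finite-horizon algorithms are due to Beaumont, Legrand, and Robert [3] for stars, and to Dutot [5] for chains and spiders. Dutot also proved NP-hardness on trees [6]. Limited buffers are studied by simulation in [11], and limits on the memory of each node are known to make throughput optimization NP-hard [2]. Our limit is on the total number of tasks in circulation.

**Packet routing and fluid relaxations.** With unit-time links, constant ratios follow from the work of Leighton, Maggs, and Rao [12] and of Srinivasan and Teo [15]. Bertsimas and Gamarnik [4] obtain asymptotically optimal schedules from fluid relaxations, with additive errors that depend on the network.

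**Flows over time.** Time expansion and the repetition of a static flow go back to Ford and Fulkerson [9]. Static flows with a bound on the length of their paths are used in [8] and [15]. Theorem 1 combines these ideas with the rounding to powers of two and the serialization of time scales used by Shmoys, Stein, and Wein [14]. The additional observation is that, within one scale, the constraints on both ports are ordinary flow constraints.

**Shop scheduling.** Feige and Scheideler [7] showed that jobs of different time scales can obstruct each other. This gives acyclic job shops a gap of the same shape as in Theorem 3. Mastrolilli and Svensson [13] combined this phenomenon with the hardness of coloring to prove nearly logarithmic inapproximability, and our reduction owes that general plan to them. A recent preprint [16] obtains tight logarithmic bounds for flow shops.

These reductions prescribe the operations of each job. In master-slave tasking, any two routes that meet at a port can exchange their tasks, so those reductions do not carry over. Sections 3.1 and 3.3 address this difficulty. The rails make the gain from long transfers quadratic in the blocked set, so that it can be compared with the number of edges that the set spans. The analysis then uses only cuts and stored tasks, and never follows an individual task.

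## 7 CONCLUSION

We have shown that one additional inequality turns the steady state program of [1] into an $O(\log p)$-approximation for any number of tasks. When unidirectional links are allowed, the exponent of the logarithm is optimal unless $\mathrm{NP}\subseteq\mathrm{QP}$. Even with symmetric links, no constant ratio is possible unless P = NP.

Two directions remain open:

- On symmetric platforms, our bounds place the best exponent between $2/3$ and $1$, again assuming $\mathrm{NP}\not\subseteq\mathrm{QP}$. The loss in our proof comes from simulating a unidirectional link by a module, and we do not know whether it can be avoided.
- Corollary 1 relaxes the deadline. If the deadline is strict, Theorem 2 gives a lower bound on the approximability of $\mathrm{opt}(G,T)$, but we have no matching algorithm.
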